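# The Exact Feedback Strength for One-Bit Over-the-Air Federated Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *error-feedback one-bit broadband digital aggregation* (EFOBDA), each device divides its gradient by a feedback strength $\beta$, adds its stored quantization error, and transmits the signs over a shared channel. We ask how large $\beta$ must be when the local gradients differ from the global gradient by at most $\zeta$ per coordinate. An equilibrium argument suggests $\beta>\zeta$. We show that this is insufficient and that the exact threshold is
$$\beta_c=\frac{3}{2\sqrt2}\,\zeta .$$
For $\beta>\beta_c$, EFOBDA converges on every smooth loss that is bounded below, however large the gradients are. With $K$ devices and $T$ rounds, the leading term of the rate is $O(1/\sqrt{KT})$, also under channel noise and i.i.d. fading. For $\beta<\beta_c$ and every even or sufficiently large $K$, we construct smooth, strongly convex local losses on which the iterates are unbounded for every sufficiently small learning rate. The convergence proof uses a non-convex potential built from the deviations of the stored errors from their median.

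**Index Terms.** Over-the-air computation, federated learning, error feedback, data heterogeneity, stability.

## I. Introduction

*Over-the-air federated edge learning* lets the wireless channel add up the updates of all devices [1]. The one-bit scheme of [2] makes this compatible with digital modulation by transmitting gradient signs. To recover the discarded magnitudes, Liu, Liu, Zhu, Shi and Zhong [3] combined it with error feedback [4], [5] and obtained EFOBDA. Their analysis assumes that every device has an unbiased estimate of the global gradient. They name non-i.i.d. data as a direction for further study.

The standard theory of error feedback concerns *contractive* compressors. There, bounded heterogeneity slows convergence but does not prevent it [6], although cycles can occur at a fixed learning rate [7]. Contractivity is also assumed in [3], but the unscaled sign used there does not have this property: $|\mathrm{sign}(a)-a|/|a|$ is unbounded near zero and tends to one at infinity. Each coordinate of each device is instead a first-order sigma-delta modulator [8], which overloads when the gradient exceeds $\beta$.

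Work on bounded quantizers has mostly avoided overload or changed the algorithm. The analysis of U-Clip [9], which applies the same memory to clipping, keeps the clipping level above the mean gradient. Stochastic-sign methods need a range that dominates the local gradients, or extra signalling to track them [10]. Other methods handle heterogeneity by sending increments that the receiver accumulates [11]–[14]. Over an uncoded channel, such a receiver also accumulates the noise.

This paper keeps EFOBDA unchanged and asks how much heterogeneity a given feedback strength can tolerate. At a stationary point the local gradients have entries of size at most $\zeta$, so one would expect the condition to be $\beta>\zeta$. Our contributions are as follows.

- **Convergence above the threshold:** For every $K$ and every $\beta>\beta_c$, we prove a non-convex convergence rate with linear speedup. Neither contractivity nor bounded gradients are assumed.
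- **Divergence below the threshold:** For $\beta<\beta_c$ and every even or sufficiently large $K$, EFOBDA can diverge on strongly convex losses, with exact gradients and an ideal channel.
- **Instability caused by the memory:** For $\zeta<\beta<\beta_c$, a memoryless one-bit scheme converges on those same losses.

We use the virtual iterate of [5] and the storage functions of Willems [15]. An $\ell_1$ kinetic energy for sign dynamics appears in the analysis of the Lion optimizer [16]. To our knowledge, the threshold, the median term in the potential, and the divergent construction are new.

*Organization*: Section II gives the model. Section III establishes convergence, and Section IV shows that the threshold is optimal. Section V concludes, and the proofs are in the Appendix.

## II. System Model

A server communicates with $K$ devices. An overbar denotes an average over devices, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{sign}(0)=1$.

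### A. Learning Model

Device $k$ has a differentiable loss $F_k:\mathbb R^q\to\mathbb R$, and the objective is $F=\frac1K\sum_kF_k$. In round $t$, the device computes a stochastic gradient $\mathbf g_k^{(t)}$ at the broadcast model $\mathbf w^{(t)}$. Starting from $\mathbf e_k^{(0)}=\mathbf 0$, it forms, as in [3],
$$\mathbf u_k^{(t)}=\frac1\beta\mathbf g_k^{(t)}+\mathbf e_k^{(t)},\qquad \mathbf x_k^{(t)}=\mathrm{sign}(\mathbf u_k^{(t)}),\qquad \mathbf e_k^{(t+1)}=\mathbf u_k^{(t)}-\mathbf x_k^{(t)}. \tag{1}$$

### B. Communication Model

The devices transmit simultaneously. After phase compensation, the server obtains a real vector $\hat{\mathbf y}^{(t)}$ and updates the model with learning rate $\eta$:
$$\hat y^{(t)}[i]=\frac1K\Big(\sum_{k=1}^Kh_k^{(t)}[i]\,p_k^{(t)}[i]\,x_k^{(t)}[i]+z^{(t)}[i]\Big),\qquad \mathbf w^{(t+1)}=\mathbf w^{(t)}-\eta\hat{\mathbf y}^{(t)}. \tag{2}$$
Here $h$ is the channel gain, $p$ the power control factor and $z$ the receiver noise. The *aggregation error* is $\mathbf n^{(t)}=\hat{\mathbf y}^{(t)}-\bar{\mathbf x}^{(t)}$.

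### C. Basic Assumptions

**Assumption 1** (*Smooth Loss*). The gradient $\nabla F$ is $L$-Lipschitz, and $F\ge F^*$. We write $\Delta=F(\mathbf w^{(0)})-F^*$.

**Assumption 2** (*Heterogeneity*). For all $k$ and $\mathbf w$, we have $\|\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\|_\infty\le\zeta$.

**Assumption 3** (*Gradient Noise*). Given the past, the vectors $\boldsymbol\xi_k=\mathbf g_k^{(t)}-\nabla F_k(\mathbf w^{(t)})$ are independent and have mean zero. For some $\alpha\in[2,3]$, they satisfy $\mathbb E|\xi_k[i]|^\alpha\le\sigma_i^\alpha$. We write $\sigma^2=\sum_i\sigma_i^2$.

**Assumption 4** (*Aggregation Error*). Given the past and the current gradients, $\mathbb E\,\mathbf n^{(t)}=\mathbf 0$ and $\mathbb E\|\mathbf n^{(t)}\|^2\le\sigma_c^2$.

For example, suppose that the effective gains $h_kp_k$ have mean one and variance $\sigma_h^2$, and are independent across devices and rounds and of the data. With independent receiver noise of variance $\sigma_z^2$, Assumption 4 holds with
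$$\sigma_c^2=q\big(\sigma_h^2/K+\sigma_z^2/K^2\big). \tag{3}$$
After scaling at the receiver, this covers AWGN channels and i.i.d. fading with constant power or truncated channel inversion.

## III. Convergence of EFOBDA on Heterogeneous Data

Throughout this section, $\beta>\beta_c$. We write
$$\varepsilon=1-\beta_c/\beta\in(0,1],\qquad \gamma=\eta/\beta .$$

### A. Analysis of the Stored Error

Call $\mathbf r_k=\beta\mathbf e_k$ the *backlog* of device $k$. For the backlogs $r\in\mathbb R^K$ in one coordinate, define
$$S(r)=\frac1K\sum_k|r_k|-\frac23\min_{m\in\mathbb R}\frac1K\sum_k|r_k-m|\ \ge\ 0. \tag{4}$$

To form a *rank vector* $s$ of $r$, sort the entries, breaking ties arbitrarily. Assign $+1$ to the largest $\lfloor K/2\rfloor$ entries, $-1$ to the smallest $\lfloor K/2\rfloor$, and $0$ to the middle entry if $K$ is odd. The minimum in (4) is attained at a median, and $\sum_ks_k=0$. Hence
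$$S(r')\le\frac1K\sum_k\Big(|r_k'|-\frac23s_kr_k'\Big)\quad\text{for all }r'\in\mathbb R^K, \tag{5}$$
with equality whenever $s$ is a rank vector of $r'$.

**Lemma 1.** *Let $g\in\mathbb R$, and let $d\in\mathbb R^K$ satisfy $\sum_kd_k=0$ and $|d_k|\le\zeta$. Let $o\in\{-1,0,1\}^K$ have $n_0$ zero entries, let $s$ be a rank vector of $o$, and put $\rho_k=\beta(o_k-\frac23s_k)$. Then*
$$g^2-\frac1K\sum_{k:\,o_k\ne0}(g+\rho_k)(g+d_k-\beta o_k)\ \ge\ \frac{\varepsilon}{6K}\big[n_0g^2+(K-n_0)\beta^2\big]. \tag{6}$$

*Proof:* See Appendix B. ∎

To interpret (6), think of a device with $o_k=0$ as passing on its gradient $g+d_k$, and of a device with $o_k=\pm1$ as saturated at $\pm\beta$. The left side, multiplied by $\gamma$, is then the first-order decrease of $F+\eta S$ in one round. Thus $F+\eta S$ decreases for every pattern of saturation, even when $F$ increases.

### B. Convergence Analysis

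We measure stationarity by
$$\Psi(\mathbf g)=\sum_{i=1}^q\min\{g[i]^2,\beta^2\},$$
which equals $\|\mathbf g\|^2$ when $\|\mathbf g\|_\infty\le\beta$. Put
$$\Sigma^2=\frac{\sigma^2}K+\beta^2\sigma_c^2,\qquad B^2=\sigma^2+q\beta^2,\qquad R=\frac{\varepsilon\beta^2}{200L\eta}.$$

**Theorem 1.** *Let Assumptions 1–4 hold, with $\beta>\beta_c$ and $0<\eta\le\varepsilon^{3/2}\beta^2/(3400LB)$. Then, for every $K$ and $T$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Psi\big(\nabla F(\mathbf w^{(t)})\big)\le\frac{12}\varepsilon\Big(\frac{\beta\Delta}{\eta T}+\mathcal R\Big), \tag{7}$$
*where*
$$\mathcal R=\frac{L\eta\Sigma^2}{2\beta}+\frac{165B^4}{\varepsilon R^2}+\frac{2\beta\sigma^\alpha}{R^{\alpha-1}}.$$

*Proof:* See Appendix A. ∎

The last two terms of $\mathcal R$ are $O(\eta^2)$ and $O(\eta^{\alpha-1})$. Tuning the learning rate gives the following rate.

**Corollary 1.** *Let Assumptions 1–4 hold, with $\beta>\beta_c$ and $\Delta,\Sigma>0$. Take $\eta=\beta\sqrt{2\Delta/(L\Sigma^2T)}$. As $T\to\infty$,*
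$$\frac1T\sum_{t<T}\mathbb E\,\Psi\big(\nabla F(\mathbf w^{(t)})\big)\le\frac{12}\varepsilon\sqrt{\frac{2L\Delta}T\Big(\frac{\sigma^2}K+\beta^2\sigma_c^2\Big)}+O\big(T^{-(\alpha-1)/2}\big). \tag{8}$$
*The untruncated gradient satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mathbf w^{(t)})\|=O(T^{-1/4})$.*

*Proof:* See Appendix C. ∎

**Remark 1** (*Comparison with unquantized SGD*). Finite variance already gives the order $T^{-1/2}$ in (8). For $\alpha>2$ the first term dominates, and under (3) it is $O(1/\sqrt{KT})$. Up to the factor $12/\varepsilon$, it is the usual bound for SGD with noise variance $\Sigma^2$ [17]. In contrast, the bound in [3, Theorem 1] contains a gradient-bound term that does not decrease with $K$.

## IV. Feedback Strength Optimization

### A. Problem Formulation

The channel error enters (8) through $\beta^2\sigma_c^2$, so it matters how small $\beta$ can be. Call $\beta$ *admissible* for $(K,\zeta)$ if every instance satisfying Assumptions 1–4 has
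$$\lim_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb E\,\Psi\big(\nabla F(\mathbf w^{(t)})\big)=0 .$$
The problem is to determine
$$\mathbf{P1}:\qquad \beta^*(K,\zeta)=\inf\{\beta>0:\ \beta\text{ is admissible}\}.$$
Theorem 1 gives $\beta^*\le\beta_c$.

There is a simple obstruction when $\beta<\zeta$. Two devices with losses $w^2/2\pm\zeta w$, started at $0<w<\zeta-\beta$, send opposite signs forever. Over an ideal channel the model never moves. This obstruction disappears at $\beta=\zeta$, but a dynamic one remains.

### B. Optimal Solution

**Theorem 2.** *Let $0<\beta<\beta_c$. Let $K$ be even, or let $K\ge K_0$, where $K_0$ depends only on $\beta/\zeta$. There exist a dimension $q$, an initial model, a number $\eta_0>0$, and strongly convex $C^\infty$ losses $F_1,\dots,F_K$ with bounded Hessians that satisfy Assumption 2 and have the following property.*

*With exact gradients and $\mathbf n^{(t)}=\mathbf 0$, every $\eta\in(0,\eta_0]$ gives*
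$$\frac1T\sum_{t<T}\Psi\big(\nabla F(\mathbf w^{(t)})\big)\ge\frac{\beta^2}2\quad\text{for all }T\ge1,\qquad \lim_{T\to\infty}\frac1T\sum_{t<T}\|\nabla F(\mathbf w^{(t)})\|=\infty .$$

*Proof:* See Appendix D. ∎

Theorems 1 and 2 together solve P1 for these $K$.

**Corollary 2.** *For every even $K$, $\beta^*(K,\zeta)=\frac3{2\sqrt2}\zeta$. For odd $K$, $\beta^*(K,\zeta)$ is at most this value and tends to it as $K\to\infty$.*

**Remark 2** (*Origin of the constant*). Take $\beta=1$ and $\zeta<1$, and measure changes of the loss in units of $\eta$. Suppose that half of the devices are saturated at $+1$ with gradient $g+d$, while the others pass on their gradient $g-d$. To first order, each round lowers the loss by $g(1+g-d)/2$ and raises each saturated backlog by $g+d-1$.

With $d=\zeta$, one unit of backlog can be built while the loss falls by only $(3+2\sqrt2)(1-\zeta)/2$. With $d=-\zeta$, releasing that unit can raise the loss by $(3-2\sqrt2)(1+\zeta)/2$. A full cycle therefore increases the loss exactly when $\zeta>2\sqrt2/3$. At equality both amounts are $1/6$, which is the slope of $S$ in this configuration.

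**Remark 3** (*The effect of memory*). Suppose that a device with an exact gradient keeps no memory. It sends random signs whose means are the entries of $\nabla F_k/\beta$ clipped to $[-1,1]$, as in [10]. If $\beta>\zeta$, monotonicity of clipping gives
$$\beta\, g[i]\,\mathbb E\,\bar x[i]\ge|g[i]|\min\{|g[i]|,\beta-\zeta\},\qquad \mathbf g=\nabla F .$$
By the descent lemma, the expected time average of the right side is $O(1/(\eta T)+\eta)$. So for $\zeta<\beta<\beta_c$, this scheme converges on the losses that make EFOBDA diverge.

## V. Conclusion

The feedback strength needed by EFOBDA is set by the disagreement between the devices, whatever the size of the gradients. Above $3\zeta/(2\sqrt2)$ the scheme converges at the order of SGD. Below it, even strong convexity does not prevent divergence.

The converse is a worst-case statement, proved for a noiseless instance with a chosen initial model. We have not determined the behaviour at $\beta=\beta_c$ or the exact threshold for a fixed odd $K$. Channel misalignment with nonzero mean is also not covered.

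## Appendix

Auxiliary symbols are local to each proof.

### A. Proof of Theorem 1

We use a virtual iterate to account for small backlogs and the function $S$ to account for large ones. The hypotheses give
$$L\gamma R=\frac{\varepsilon\beta}{200},\qquad R\ge\frac{17B}{\sqrt\varepsilon}\ge\sigma+2\beta,\qquad L\gamma\le1,\qquad\zeta<\beta .$$

**The potential.** For real $r$, let $\phi(r)=\arctan(r/R)$ and define
$$\chi(r)=R\phi(r),\qquad\psi(r)=r-\chi(r),\qquad a(r)=\sin\phi(r),\qquad b(r)=\cos\phi(r).$$
Then $\chi'=b^2$, $\psi'=a^2$, $|\psi|'=a|a|$ and $|\chi|\le\frac\pi2R|a|$. Both $a$ and $1/b$ are $1/R$-Lipschitz.

Write $r_{ki}$ for the backlog of device $k$ in coordinate $i$, and apply scalar functions entrywise. Set
$$v=w-\gamma\,\overline{\chi(r)},\qquad V(w,r)=F(v)-F^*+\gamma\beta\sum_iS\big(\psi(r_{1i}),\dots,\psi(r_{Ki})\big).$$
Then $V\ge0$, and initially $V=\Delta$.

We need two Taylor bounds:
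$$|\chi(r+\xi)-\chi(r)-\chi'(r)\xi|\le\frac{b(r)\xi^2}{2R}, \tag{9}$$
$$|f(r+\xi)-f(r)-f'(r)\xi|\le\frac{|a(r)|\xi^2}R+\frac{|\xi|^\alpha}{R^{\alpha-1}},\qquad f\in\{\psi,|\psi|\}. \tag{10}$$
For (9), integrate
$$|b^2(r+u)-b^2(r)|\le|\sin(\phi(r+u)-\phi(r))|=b(r)b(r+u)|u|/R\le b(r)|u|/R .$$
For (10), put $m=|a(r+u)-a(r)|\le\min\{2,|u|/R\}$. Then $|f'(r+u)-f'(r)|\le2|a(r)|m+m^2$ and $m^2\le2(|u|/R)^{\alpha-1}$. Integrating gives (10).

**Decomposition of a round.** Condition on the past, and write $g=\nabla F(w)$ and $d_k=\nabla F_k(w)-g$. For $\tau\in[0,1]$, put
$$\delta_k=g+d_k-\beta x_k,\qquad r_k(\tau)=r_k+\xi_k+\tau\delta_k,\qquad w(\tau)=w-\tau\gamma\beta\bar x .$$
The round consists of three moves:
$$(w,r)\ \to\ (w(0),r(0))\ \to\ (w(1),r(1))\ \to\ (w(1)-\eta n,\ r(1)).$$
Define
$$\mathcal E_{ki}(\tau)=b^2(r_{ki}(\tau))\,g_i^2+a^2(r_{ki}(\tau))\,\beta^2,\qquad J_{ki}=\mathbb E\int_0^1\mathcal E_{ki}(\tau)\,d\tau .$$
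Let $\mathcal E=\frac1K\sum_{k,i}\mathcal E_{ki}$ and $J=\frac1K\sum_{k,i}J_{ki}$. Since $a^2+b^2=1$, we have $J\ge\Psi(g)$.

**First move: gradient noise.** Put
$$X_{ki}=|g_i|b(r_{ki}),\qquad Y_{ki}=\beta|a(r_{ki})|,\qquad Y^2=\frac1K\sum_{k,i}Y_{ki}^2 .$$
Then $\|\nabla F(v)-g\|\le L\gamma\|\overline{\chi(r)}\|\le Y$.

By (9), the increment of $\chi(r_{ki})$ has mean at most $b(r_{ki})\sigma_i^2/(2R)$ in absolute value. Its variance is at most $\sigma_i^2$, and the devices are independent. Apply smoothness to $F$. To the terms in $S$, apply (10) and (5) with the rank vectors of the old backlogs. With $V_0=V(w(0),r(0))$, this gives
$$\frac{\mathbb EV_0-V(w,r)}\gamma\le\frac1K\sum_{k,i}\frac{X_{ki}\sigma_i^2}{2R}+\frac{Y\sigma^2}{2R}+\frac{L\gamma}2\Big(\frac{\sigma^2}K+\frac{\sigma^4}{4R^2}\Big)+\frac53\Big(\frac{Y\sigma^2}R+\frac{\beta\sigma^\alpha}{R^{\alpha-1}}\Big). \tag{11}$$

We now bound $X_{ki}$ in terms of $J_{ki}$. The Lipschitz property gives
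$$\frac1{b(r_{ki}(\tau))}\le\frac1{b(r_{ki})}+\frac{|\xi_{ki}|+2\beta+\tau|g_i|}R .$$
By Jensen's inequality and $\sigma+2\beta\le R$,
$$J_{ki}\ge g_i^2\int_0^1\Big(\frac2{b(r_{ki})}+\frac{\tau|g_i|}R\Big)^{-2}d\tau=\frac{X_{ki}^2}{4+2X_{ki}/R}.$$
Hence $X_{ki}\le2\sqrt{J_{ki}}+2J_{ki}/R$.

Next we bound $Y$. If $|g_i|\ge\beta$, then $Y_{ki}\le\beta\le\sqrt{J_{ki}}$. Otherwise $|r_{ki}(\tau)-r_{ki}|\le|\xi_{ki}|+3\beta$, so $Y_{ki}\le\sqrt{J_{ki}}+\beta(\sigma_i+3\beta)/R$. It follows that $Y\le\sqrt J+4B^2/R$. Substituting both bounds in (11) yields
$$\frac{\mathbb EV_0-V(w,r)}\gamma\le\frac{19\sigma^2\sqrt J}{6R}+\frac{\sigma^2J+9\sigma^2B^2}{R^2}+\frac{L\gamma\sigma^2}{2K}+\frac{2\beta\sigma^\alpha}{R^{\alpha-1}}. \tag{12}$$

**Second move: quantization.** Here $a$, $b$ and $v$ are evaluated along the path. The ordering of the backlogs in each coordinate changes at only finitely many $\tau$. Away from those values, let $s$ be a locally constant rank vector, and put $o=\mathrm{sign}(r(\tau))$ and $\rho=\beta(o-\frac23s)$.

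We have $\dot v=-\gamma P$, where
$$P=g-\overline{a^2\delta}=\overline{b^2g+a^2(\beta x-d)} .$$
Jensen's inequality gives $\|P\|\le2\sqrt{\mathcal E}$. Differentiating $V$, we obtain
$$\begin{aligned}\frac{\dot V}\gamma={}&-\sum_i\Big[g_i^2-\overline{a^2(g_i+\rho)(g_i+d-\beta o)}\Big]+\langle g-\nabla F(v),P\rangle\\&+\sum_i\overline{\beta a^2(g_i+\rho)(o-x)},\end{aligned} \tag{13}$$
where each average is taken in coordinate $i$. We bound the three terms in turn.

For $\lambda\in(0,1)$, the quantity $o_k\mathbf 1\{a_k^2>\lambda\}$ is a nondecreasing function of the backlog. So $s$ is a rank vector of these quantities too. Apply Lemma 1 to them and integrate over $\lambda$. The first term of (13) is then at most $-\varepsilon\mathcal E/6$.

The second term is at most
$$L\gamma\Big(\beta\sqrt q+\frac{\pi R}{2\beta}\sqrt{\mathcal E}\Big)\,2\sqrt{\mathcal E}\le\frac{B^2\sqrt{\mathcal E}}{100R}+\frac{\varepsilon\mathcal E}{60}.$$

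For the third term, fix $(k,i)$ and drop the indices. The summand vanishes unless $o=-x$, in which case it is at most $2\beta a^2(og+5\beta/3)$. It can therefore be positive only if $-og<5\beta/3$. The quantizer input $U=r(0)+g+d$ has sign $x$, so $oU\le0$. In that case
$$|r(\tau)|=oU-(1-\tau)\,o(g+d)+\tau\beta\le3\beta .$$
Thus $a^2=b^2r(\tau)^2/R^2\le9\beta^2b^2/R^2$, and the summand is at most $9\beta^2(b^2g^2+5\beta^2)/R^2$.

Integrate (13) and take expectations. With $V_1=V(w(1),r(1))$,
$$\frac{\mathbb E[V_1-V_0]}\gamma\le\Big(-\frac\varepsilon6+\frac\varepsilon{60}+\frac{9\beta^2}{R^2}\Big)J+\frac{B^2\sqrt J}{100R}+\frac{45q\beta^4}{R^2}. \tag{14}$$

**Third move: the channel.** This move only shifts $v$ by $-\eta n$. By Assumptions 1 and 4, it increases $\mathbb EV$ by at most $L\eta^2\sigma_c^2/2$.

**Summation.** Let $V^{(t)}$ be the potential at the start of round $t$. Adding the three moves gives
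$$\frac{\mathbb EV^{(t+1)}-V^{(t)}}\gamma\le\Big(-\frac{3\varepsilon}{20}+\frac{9B^2}{R^2}\Big)J+\frac{4B^2\sqrt J}R+\frac{45B^4}{R^2}+\frac{L\gamma\Sigma^2}2+\frac{2\beta\sigma^\alpha}{R^{\alpha-1}}.$$
We have $9B^2/R^2\le\varepsilon/30$ and $4B^2\sqrt J/R\le\varepsilon J/30+120B^4/(\varepsilon R^2)$. Hence, conditionally on the past,
$$\mathbb EV^{(t+1)}\le V^{(t)}-\frac{\gamma\varepsilon}{12}\Psi(g)+\gamma\mathcal R. \tag{15}$$
Taking full expectations and summing over $t$ proves (7). ∎

### B. Proof of Lemma 1

By scaling, take $\beta=1$. Then $\zeta=(1-\varepsilon)z_*$, where $z_*=2\sqrt2/3$.

If $K$ is odd, duplicate every device and give the two copies of the middle device the ranks $+1$ and $-1$. Neither side of (6) changes, because the left side is affine in $s$. So assume that $K$ is even. Let $n_\pm$ count the entries $o_k=\pm1$. Changing all signs if necessary, assume that $n_+\ge n_-$.

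Let $\mathcal D$ be $K$ times the left side of (6). The values $\rho_k$ with $o_k=0$ do not occur in it, and we redefine them as $\rho_k=-g$. Expanding and using $\sum_kd_k=0$, we find for every $\nu$ that
$$\mathcal D=n_0g^2+\frac23g\sum_{o_k\ne0}s_k+\sum_{o_k\ne0}|\rho_k|-\sum_k(\rho_k-\nu)d_k .$$
The last sum is at most $\zeta\sum_k|\rho_k-\nu|$. Put
$$Q_z=\big(g+\tfrac13\big)^2-z\big|g+\tfrac13\big|+\tfrac29 .$$
Then
$$Q_{z_*}=\Big(\big|g+\tfrac13\big|-\tfrac{\sqrt2}3\Big)^2\ge0,\qquad Q_0-\frac{g^2+1}6=\frac{5g^2+4g+1}6>0. \tag{16}$$

*Case 1: $n_+\le K/2$.* Every nonzero $o_k$ has $s_k=o_k$ and $\rho_k=o_k/3$. Let $\nu$ be the projection of $-g$ onto $[-\frac13,\frac13]$. Then $|g+\nu|=(|g|-\frac13)_+$ and $\frac13-\nu+|g+\nu|=|g+\frac13|$. Since $n_0=(n_+-n_-)+(K-2n_+)$,
$$\mathcal D\ge(n_+-n_-)Q_\zeta+\tfrac23(1-\zeta)n_-+(K-2n_+)\big[g^2-\zeta(|g|-\tfrac13)_+\big]. \tag{17}$$

*Case 2: $n_+>K/2$.* The top half has $\rho_k=\frac13$. The bottom half has $n_+-K/2$ values $\frac53$, together with $n_-$ values $-\frac13$ and $n_0$ values $-g$. Moreover, $\sum_{o_k\neq0}s_k=n_0$. Taking $\nu=\frac13$ gives
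$$\mathcal D\ge n_0Q_\zeta+\tfrac23(1-\zeta)n_-+(n_+-K/2)\big(2-\tfrac43\zeta\big). \tag{18}$$

The right sides of (17) and (18) are affine in $\zeta$. At $\zeta=z_*$ they are nonnegative, by (16) and $g^2\ge|g|-\frac14$. At $\zeta=0$ they are at least $\frac16(n_0g^2+n_++n_-)$, again by (16). Interpolating to $\zeta=(1-\varepsilon)z_*$ proves (6). ∎

### C. Proof of Corollary 1

For large $T$, the learning rate satisfies the condition of Theorem 1, and substitution gives (8).

By (15), $\mathbb EV^{(t)}\le\Delta+\gamma T\mathcal R=O(1)$ for $t\le T$. Write $g_t=\nabla F(\mathbf w^{(t)})$. Smoothness gives $\|g_t\|\le\sqrt{2LV^{(t)}}+\beta\sqrt q$, so $\mathbb E\|g_t\|^2=O(1)$. Finally,
$$\|g_t\|\le\Psi(g_t)^{1/2}\big(1+\|g_t\|^2/\beta^2\big)^{1/2}.$$
The Cauchy–Schwarz inequality and (8) give the last claim. ∎

### D. Proof of Theorem 2

One coordinate will oscillate and serve as a clock. It drives $2N$ other coordinates through the cycle of Remark 2. For large $N$, these cycles supply more energy than the clock dissipates.

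Multiplying $\beta$ and all losses by the same constant leaves the iterates unchanged, so take $\beta=1$. Decreasing $\zeta$ if necessary, assume that $2\sqrt2/3<\zeta<1$.

**Step 1: a periodic input.** Consider the $1$-periodic step function
$$(G_0,D_0)=\begin{cases}\big((1+\sqrt2)(1-\zeta),\ \zeta\big)&\text{on }[0,\frac{1+\zeta}2),\\[2pt]\big((1-\sqrt2)(1+\zeta),\ -\zeta\big)&\text{on }[\frac{1+\zeta}2,1).\end{cases}$$
It satisfies $\max|G_0|<1$ and $\max|G_0-D_0|<1$. Writing $\langle\cdot\rangle$ for the mean over a period,
$$\langle G_0+D_0\rangle=1,\qquad\langle G_0(1+G_0-D_0)\rangle=(1-\zeta^2)(4-3\sqrt2\,\zeta)<0 .$$
Subtract a small $\delta>0$ from $G_0$, and convolve both functions with a narrow smooth probability density. Keeping the same names, we obtain smooth $1$-periodic functions with $|D_0|\le\zeta$, $\max|G_0|<1$, $\max|G_0-D_0|<1$, and
$$\langle G_0+D_0\rangle=1-\delta,\qquad\langle G_0(1+G_0-D_0)\rangle+\delta=:-4\kappa<0. \tag{19}$$
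Set $N=\lceil2/\kappa\rceil$ and $K_0=\lceil4/\kappa\rceil$.

Fix a smooth nondecreasing function that equals $-1$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For a large integer $\ell$, let $H$ agree with it on $[-1,\ell-1]$, and extend $H$ by $H(c+\ell)=-H(c)$. Put $G=HG_0$ and $D=HD_0$.

Below, the constants in $O(\cdot)$ are independent of $\ell$, $\eta$, $K$, time, and the parameter $\Lambda$ of Step 2.

**Step 2: the losses.** Let $\mu=\ell^{-3}$ and $\omega(y)=\frac2\mu\sin\frac{\mu y}2$. Choose $\nu>0$ with $N\nu\|D'\|_\infty\le\zeta$. For $\mathbf w=(c,y_1,y_1',\dots,y_N,y_N')$, define
$$\begin{aligned}F_\pm(\mathbf w)=\frac\Lambda2c^2+\sum_{j=1}^N\Big[&\frac\mu2(y_j^2+y_j'^2)+\frac\Lambda2(y_j-y_j')^2\\&+G(c)\big(\omega(y_j)+\omega(y_j')\big)\pm\nu D(c)\sin\frac{y_j-y_j'}\nu\Big].\end{aligned}$$
Give each of $F_+$ and $F_-$ to $\lfloor K/2\rfloor$ devices. If $K$ is odd, give the remaining device $F=\frac12(F_++F_-)$. Every partial derivative of $F_\pm-F$ is at most $\zeta$ in absolute value, so Assumption 2 holds.

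The Hessian of $F_\pm$ is $\Lambda$ times a fixed positive semidefinite matrix, plus a bounded matrix that does not depend on $\Lambda$. The kernel of the first matrix consists of the directions that leave $c$ and every $y_j-y_j'$ unchanged. On this kernel the second matrix is at least $\mu/2$, because $|G\omega''|\le\mu/2$. Hence $F_\pm$ are strongly convex for large $\Lambda$.

Fix such a $\Lambda$ with $\Lambda\ge\max\{2,4N\|G'\|_\infty/\mu\}$. Take
$$\eta_0=\min\{\ell^{-3},\Lambda^{-1}\},\qquad\mathbf w^{(0)}=(\ell^4,0,\dots,0).$$

**Step 3: the reduced dynamics.** When all $y_j$ and $y_j'$ equal a common value $y$,
$$\partial_cF_\pm=h,\qquad\partial_{y_j}F_\pm=g\pm D(c),\qquad\partial_{y_j'}F_\pm=g\mp D(c),$$
where
$$h=\Lambda c+2NG'(c)\omega(y),\qquad g=\mu y+G(c)\omega'(y).$$
The two groups have equal size and simply exchange roles between $y_j$ and $y_j'$. By induction, these $2N$ coordinates always share one value $y_t$.

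The system thus reduces to scalar modulators of the form
$$x_t=\mathrm{sign}(r_t+\mathrm{input}_t),\qquad r_{t+1}=r_t+\mathrm{input}_t-x_t .$$
The clock $(r_t,x_t)$ has input $h_t$, and $|h_t-\Lambda c_t|\le\Lambda$. The pairs $(r_t^\pm,x_t^\pm)$ have inputs $g_t\pm D(c_t)$. For odd $K$, one more pair $(r_t^0,x_t^0)$ has input $g_t$. With bars denoting device averages in the coordinate $y_1$,
$$c_{t+1}=c_t-\eta x_t,\qquad y_{t+1}=y_t-\eta\bar x_t .$$

A *sweep* is a maximal interval of rounds on which $x_t$ is constant. The *length* of an interval $I$ of rounds is $\lambda=\eta|I|$. In Steps 4 and 5 we consider an initial run of finitely many sweeps, each of finite length at least $\ell^3$. Step 6 shows that all sweeps have this property.

**Step 4: the driven coordinates stay bounded.** Over any real interval of length $\lambda$, antiperiodicity gives $|\int G|\le\ell$. The variation of $H$ on that interval is $O(1+\lambda/\ell)$. Also, $G_0+D_0-(1-\delta)$ has a bounded primitive, so integration by parts gives
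$$\Big|\int(G+D)\Big|\le(1-\delta)\lambda+O(1+\lambda/\ell).$$
Within a sweep, the corresponding Riemann sums have error $O(\eta\lambda)$. An interval $I$ of rounds of length $\lambda$ meets at most $2+\lambda/\ell^3$ sweeps. Therefore
$$\Big|\eta\sum_IG(c_t)\Big|=O\Big(\ell+\frac\lambda{\ell^2}\Big),\qquad\Big|\eta\sum_I(G+D)(c_t)\Big|\le(1-\delta)\lambda+O\Big(1+\frac\lambda\ell\Big). \tag{20}$$

We claim that, for large $\ell$, the following bounds hold throughout the run and at its endpoint:
$$|y_t|\le\ell^2,\qquad\eta|r_t^+|=O(1),\qquad|r_t^-|\le1,\qquad |r_t^0|\le1. \tag{21}$$
They hold at $t=0$. Suppose that $|y_s|\le\ell^2$ for all $s\le t$. Then
$$g_s=\mu y_s+G(c_s)+O(\mu\ell)=G(c_s)+O(1/\ell). \tag{22}$$
So $|g_s|\le1$ and $|g_s-D(c_s)|\le1$. A modulator whose input lies in $[-1,1]$ keeps its backlog in $[-1,1]$. This proves the last two bounds at time $t+1$.

For $r^+$, iterate the inequality $U-\mathrm{sign}(U)\le\max\{U-1,1\}$ and its mirror image. Allowing the empty sum, we get
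$$\pm r_{t+1}^+\le1+\max_{0\le s\le t+1}\ \sum_{\tau=s}^t\big[\pm(g_\tau+D(c_\tau))-1\big].$$
By (20) and (22), $\eta$ times each sum is at most $(-\delta+O(1/\ell))\lambda+O(1)$. For large $\ell$ this gives $\eta|r_{t+1}^+|=O(1)$.

Now let $\hat y_s=y_s-\eta\bar r_s=y_s+O(1)$. By (22),
$$\hat y_{s+1}=\hat y_s-\eta g_s=(1-\eta\mu)\hat y_s-\eta G(c_s)+O(\eta\mu\ell),$$
and hence
$$\hat y_{t+1}=-\eta\sum_{i=0}^t(1-\eta\mu)^iG(c_{t-i})+O(\ell).$$
The weighted sum is an average of plain sums over the last $\min\{m,t+1\}$ rounds, where $m$ is geometric with mean $1/(\eta\mu)$. By (20), its contribution is $O(\ell+1/(\mu\ell^2))=O(\ell)$. Thus $|y_{t+1}|=O(\ell)$, which is at most $\ell^2$ for large $\ell$. This proves (21).

**Step 5: the driven coordinates supply energy.** Consider one sweep, of length $\lambda$. All sums below run over this sweep, and $G,D,H$ are evaluated at $c_t$.

Each output equals the input minus the increment of the backlog. Summation by parts, with (21) and (22), gives
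$$\eta\sum Gx_t^-=\eta\sum G(G-D)+O(1+\lambda/\ell),$$
$$\eta\sum Hx_t^+=\eta\sum H(G+D)+O(1+\lambda/\ell).$$
Since $|G|,|H|\le1$ and $x_t^+=\pm1$, we also have
$$Gx_t^+\le GH+|x_t^+-H|=GH+1-Hx_t^+ .$$
Combining these estimates with (22),
$$\eta\sum g_t(x_t^++x_t^-)\le\eta\sum\Big(1+H^2\big[G_0(1+G_0-D_0)-G_0-D_0\big]\Big)+O(1+\lambda/\ell).$$
We have $H^2=1$ outside a part of the sweep of length $O(1+\lambda/\ell)$. By (19), the right side is therefore $-4\kappa\lambda+O(1+\lambda/\ell)$.

For even $K$, $\bar x_t=\frac12(x_t^++x_t^-)$. For odd $K\ge K_0$, the two sides differ by at most $2/K\le\kappa/2$. In either case, for large $\ell$,
$$\eta\sum g_t\bar x_t\le-\kappa\lambda+O(1). \tag{23}$$

**Step 6: the amplitude grows.** Let sweep $j$ start in round $t_j$, and put $A_j=x_{t_j}c_{t_j}$. Then $A_0=\ell^4$. We prove by induction that
$$A_{j+1}\ge A_j+2/\Lambda. \tag{24}$$

Suppose that $A_j\ge\ell^4$ and that all earlier sweeps have length at least $\ell^3$. Write $x=x_{t_j}$ and $U_t=r_t+h_t$. Whenever $x_{t-1}=x$,
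$$xU_t=xU_{t-1}-1+xh_t .$$
This quantity increases while $xc_t\ge2$. It decreases by at least one per round once $xc_t\le-2$. Hence the sweep ends, and $A_{j+1}>-2$. Its length is $\lambda=A_j+A_{j+1}\ge\ell^4-2$, so Steps 4 and 5 apply to sweeps $0,\dots,j$.

At the two ends of the sweep, $xU_{t_j}\ge0$ and $xU_{t_{j+1}}\le0$. Therefore
$$x(r_{t_{j+1}}-r_{t_j})\le|h_{t_j}|+|h_{t_{j+1}}|\le\Lambda(\lambda+6).$$
Since $\eta\Lambda\le1$, summing the backlog recursion over the sweep gives
$$\eta x\sum h_t=\lambda+\eta x(r_{t_{j+1}}-r_{t_j})\le2\lambda+6 .$$
By convexity of $F$, (23) and $N\kappa\ge2$,
$$F(\mathbf w^{(t_{j+1})})-F(\mathbf w^{(t_j)})\ge-\eta x\sum h_t-2N\eta\sum g_t\bar x_t\ge2\lambda-O(1).$$
By (21), $F(\mathbf w^{(t)})=\frac\Lambda2c_t^2+O(\ell^3)$. Consequently, for large $\ell$,
$$\frac\Lambda2\,\lambda\,(A_{j+1}-A_j)\ge2\lambda-O(\ell^3)\ge\lambda .$$
This proves (24) and completes the induction.

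Finally, $|\partial_cF(\mathbf w^{(t)})|\ge\Lambda(|c_t|-1)$, so $\Psi\ge1$ whenever $|c_t|\ge2$. Each sweep begins with at least $(\ell^4-2)/\eta$ such rounds and contains at most $4/\eta+1$ others. This proves the first claim for every $T$.

For any fixed $M$, each sweep has at most $2M/\eta+1$ rounds with $|c_t|\le M$. By (24) the sweep lengths tend to infinity, so these rounds have density zero. This proves the second claim. ∎
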